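\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\W}{\overline{W}}

\begin{document}
\title{Asymptotic Delay Optimality of Batch Service in Finite-State Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, to first order in the population size $n$, the smallest mean waiting time that nodes with a bounded number of control states can achieve on a slotted collision channel. Arrivals are Bernoulli with equal rates and total load $\rho<1$. The access point detects collisions, reads a bounded header from each successful packet, and may broadcast arbitrary feedback. The optimum is an explicit function of a capacity-cost function of the Poisson collision channel, which we bound but do not evaluate in closed form. It is approached by batch service with two consecutive batch sizes, run by finite automata that depend on $\rho$ but not on $n$. For large $n$, the optimum is strictly below the waiting time of TDMA at every load. In heavy traffic it behaves as $cn/(1-\rho)$ with $0.238\le c\le0.5$. For nodes that store only a queue length and a control state, allowing $o(n)$ states improves this constant by a factor of at most 2.1. Our protocols use packet arrivals as their clock. The simplest is a three-state Aloha with no parameter. We obtain its exact mean waiting time for every $n$ and for unequal rates, and show that it is at most $2n/(1-\rho)$.
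\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{andom} access is attractive because it asks very little of a node. An Aloha node needs no assigned slot and keeps no table of its competitors, so its control logic stays small however large the network becomes. The price is that most slots are lost to idleness and collisions.

Batch service recovers these slots. A node that wins a competition keeps the channel for up to $M$ packets, which then share the cost of the competition. Huang, Ye, and Lee \cite{huang} analyzed this protocol and found that its throughput tends to one as $M$ grows, for every population size $n$ and transmission probability $r\in(0,1)$. The delay is less robust. Their formula for $M=\infty$ gives at best about $(e-1)n/(1-\rho)$ slots at a load $\rho$ near one, and this requires $r$ to be matched to $n$. With $n=30$ and $\rho=r=0.3$, they report more than $10^5$ slots.

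These findings raise questions that the analysis of a single protocol cannot answer. How small can the delay of such simple nodes be at a given throughput? Is batch service the right way to reach that limit? Must the protocol be tuned to the population? Would more memory help? This paper studies these questions over a general class of finite-state protocols.

\subsection{Previous Works}
Ref. \cite{huang} treats each node as a separate vacation queue and approximates the number of attempts by a Poisson variable. Ref. \cite{gao} studies the throughput gained by sending several packets per successful request. Both evaluate given protocols.

Several rigorous results cover buffered nodes. Superlinear polynomial backoff is stable at every load below one \cite{hlr}. At lower loads, logarithmic \cite{ru} and constant \cite{gmps} delays are achievable. At high load, backoff-style protocols have delay $\Omega(n)$ \cite{hlr,ru}. The protocol of \cite{cima} guarantees a delay of at most $2n/(1-\rho)$, but each node needs an identity and $n$ counters. For saturated nodes, Ref. \cite{park} shows that one slot of history permits throughput near one at the expense of delay, and that $n-1$ slots of history suffice to emulate time-division multiple access (TDMA). The state complexity of leader election is studied in \cite{gn}. We know of no earlier pair of bounds that match in the leading constant, at every load, for buffered finite-state nodes.

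For an infinite Poisson population, the splitting algorithm achieves throughput 0.487 \cite{bg}, and upper bounds are given in \cite{pippenger,molle,tl}. A Poisson population that shares the channel with one large user goes back to the study of excess capacity \cite{abramson}. The result closest in spirit to ours is \cite{chen}, where a threshold on the age of information thins the traffic to a rate that a random access scheme can carry. There, stale packets are discarded. Here every packet must be delivered, and throughputs above the Poisson capacity are the main case of interest.

We borrow the genie argument of \cite{molle}. We also use the mean-value analysis of random polling \cite{kl} and the idea of a pseudo-conservation law \cite{boxma}.

\subsection{Our Contributions}
Nodes with few states cannot all be addressed individually, so the access point (AP) must keep finding them by competition. At load $\rho$, it can waste only a fraction $1-\rho$ of the slots. This limits the rate at which different nodes are served, and hence forces packets to accumulate into batches. We show that, to first order in $n$, this is the only unavoidable source of delay.

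Our protocols rest on the observation that packet arrivals form a clock whose total rate is $\rho$, whatever $n$ is. Attempts that are triggered by arrivals therefore need no estimate of the population.

All results assume Bernoulli arrivals and an error-free channel. Items (1)--(3) also assume equal rates and collision detection at the AP, and they let $n\to\infty$ at a fixed load.
\begin{enumerate}[(1)]
\item We identify the optimal coefficient $w^*(\rho)$ of $n$ in the mean waiting time, in terms of a capacity-cost function $\Gamma$ (Theorem \ref{th:main}). The lower bound holds for any bounded number of states, even with tuning to $n$ and an AP of unlimited power. It is approached by batch protocols that depend on $\rho$ but not on $n$.
\item We prove that $w^*(\rho)$ is below the TDMA value $1/(2(1-\rho))$ at every load, and that $(1-\rho)w^*(\rho)$ has a limit in $[0.238,0.5]$ as $\rho\to1$ (Theorem \ref{th:shape}).
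\item For nodes that store only a queue length and a control state, the heavy-traffic order $n/(1-\rho)$ persists with $o(n)$ states (Theorem \ref{th:memory}). It no longer does with $6n$ states (Proposition \ref{pr:poll}).
\item We remove the parameter $r$ from the protocol of \cite{huang}, and find the exact mean waiting time of the resulting network for every $n$ and all rates with $\rho<1$ (Theorem \ref{th:clock}).
\end{enumerate}

Section II gives the model and the main theorem, and Section III solves the arrival-clocked Aloha. Sections IV and V prove the two halves of the main theorem. Section VI derives explicit bounds, and Section VII closes with open problems.

\section{Overview and Preliminary Analysis}
\subsection{Finite-State Protocols}
We work under the following assumptions.
\begin{itemize}
\item[A1.] The $n$ buffers are unlimited and initially empty. At the start of each slot, node $i$ receives one packet with probability $\lambda_i>0$, independently of the past and of the other nodes. The load is $\rho=\sum_i\lambda_i<1$. Except in Section III, $\lambda_i=\rho/n$.
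\item[A2.] Each node has a \emph{control state} in $\{1,\dots,s\}$. It also has a \emph{record}, taken from a countable set, which holds its queue length and possibly other data.
\item[A3.] Some control states are sending states. A node in such a state transmits its oldest packet, or a dummy if it has none, with its control state as the header. A slot with exactly one transmission is a \emph{success}, and the packet leaves. Idle and collision slots are \emph{wasted}.
\item[A4.] The AP observes idle, collision, or success together with the header. It then broadcasts a message, which may be any randomized function of its observations so far.
\item[A5.] After the next arrivals, the nodes update independently by a common rule. A node that has just succeeded or received a packet may use these events, the message, its control state, and its record, and may rewrite the last two. Any other node keeps its record and draws its new control state from a law that depends only on the message and its old control state.
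\end{itemize}
We call this an \emph{$s$-state protocol}. Its rules and initial states may depend on $n$ and $\rho$. The class contains the protocol of \cite{huang} for every $M$ and $r$, with the gate kept in the record. It also contains backoff with finitely many stages and Aloha with a probability set by the AP in each slot. A bounded $s$ does exclude nodes that compare every broadcast with a unique address.

A protocol is \emph{population-independent} if the nodes and the AP are finite automata that do not depend on $n$, and all nodes start in the same state.

Let $N_t$ be the total backlog at the end of slot $t$. Following Little's law, we define the mean waiting time by
\begin{equation}
\W=\frac1\rho\limsup_{H\to\infty}\frac1H\sum_{t=0}^{H-1}E[N_t].
\end{equation}

\subsection{Identification Capacity}
The cost of finding nodes is captured by a problem without queues. In a \emph{search} of length $T$ there are finitely many types $\beta$, and the numbers of users of these types are independent Poisson variables with chosen means $\mu_\beta$. In each slot, as a function of its past observations, the searcher selects a set of types and decides whether to add one extra transmission, called a \emph{filler}. All remaining users of the selected types transmit, and the searcher observes idle, success, or collision. In a success without a filler, the user is \emph{identified}: its type is disclosed and it leaves.

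A filler stands for a later packet of a node that has already been found. Thus a search may let new users interrupt a batch.

Let $I$ and $F$ count the identified users and the wasted slots. Let $\mathcal R$ be the closure of the set of pairs $(E[F]/T,E[I]/T)$ over all searches, and put
\begin{equation}
\Gamma(\epsilon)=\max\{a:(\epsilon',a)\in\mathcal R\text{ for some }\epsilon'\le\epsilon\}.
\end{equation}
Independent searches can be concatenated, so $\mathcal R$ is convex. Sending only fillers gives $(0,0)\in\mathcal R$. Hence $\Gamma$ is concave and nondecreasing on $[0,1]$, and it is positive for $\epsilon>0$. The number $C=\Gamma(1)$ is the saturated capacity of the Poisson collision channel when a success discloses the user's type.

\subsection{Optimal Delay}
For $a>0$, define
\begin{equation}\label{eq:Phi}
\Phi(\rho,a)=\frac1\rho\max_{k=0,1,\dots}\left\{k-\binom{k+1}{2}\frac a\rho\right\}.
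\end{equation}
This function is continuous and nonincreasing in $a$, and it vanishes exactly when $a\ge\rho$. With $B=\rho/a$, the expression in braces equals
\[
\frac{B-1}{2}+\frac{(B-k)(k+1-B)}{2B}.
\]
Therefore $k=\lfloor B\rfloor$ is a maximizer, and
\begin{equation}\label{eq:Phibounds}
\frac1{2a}-\frac1{2\rho}\le\Phi(\rho,a)\le\frac1{2a}\Big(1-\frac a{2\rho}\Big)^2.
\end{equation}

\begin{theorem}\label{th:main}
Assume A1--A5 with equal rates, fix $\rho\in(0,1)$, and let
\begin{equation}
w^*(\rho)=\Phi\big(\rho,\Gamma(1-\rho)\big).
\end{equation}
\begin{enumerate}[(a)]
\item For every fixed $s$, every sequence of $s$-state protocols satisfies $\liminf_{n\to\infty}\W/n\ge w^*(\rho)$.
\item For every $\zeta>0$, there is a population-independent protocol with $\limsup_{n\to\infty}\W/n\le w^*(\rho)+\zeta$. It depends on $\rho$ and $\zeta$, and it forms batches of at most two consecutive sizes.
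\end{enumerate}
\end{theorem}

\section{Arrival-Clocked Aloha}
We first present the arrival clock in its simplest form. As in \cite{huang}, each packet carries a reservation bit, which the AP repeats in its acknowledgment. A slot is \emph{free} unless the previous slot reserved it. The rule is as follows.

\emph{In a free slot, a node transmits if and only if it has just received a packet. If it succeeds, it reserves the following slots for the other packets that were in its buffer at that attempt.}

Three control states suffice: silent, sending with bit 0, and sending with bit 1. The gate is kept in the record. The protocol uses no random choices, dummies, or collision detection. Define
\[
p_0=\prod_j(1-\lambda_j),\qquad p_i=\frac{\lambda_ip_0}{1-\lambda_i},\qquad p=\sum_{i=1}^np_i.
\]
Here $p_i$ is the probability that only node $i$ has an arrival.

\begin{theorem}\label{th:clock}
For every $n$ and all positive rates with $\rho<1$, the arrival-clocked Aloha is positive recurrent, and
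\begin{equation}\label{eq:exact}
\begin{split}
\rho\W={}&\frac{(n-\rho)(1-p)}{p_0(1-\rho)}-n\\
&+\frac{\rho-p}{1-p}+\frac{\rho^2-\sum_i\lambda_i^2}{2(1-\rho)}.
\end{split}
\end{equation}
In particular, $\W\le2n/(1-\rho)$. For equal rates,
\begin{equation}\label{eq:clocklimit}
\lim_{n\to\infty}\frac{\W}{n}=\frac{e^\rho-1}{\rho(1-\rho)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $X$ be the vector of queue lengths just before the arrivals of a free slot, and let $X'$ be the same vector at the next free slot. With probability $p_i$, node $i$ sends $X_i+1$ packets, using $X_i$ reserved slots in which all nodes have their usual arrivals. Otherwise the free slot is wasted and its arrivals stay. Hence
\begin{equation}\label{eq:drift}
E[X_j'-X_j\mid X]=-p_jX_j+\lambda_j\sum_ip_iX_i+\lambda_j-p_j.
\end{equation}
Put $w_j=1/p_j+(1-\rho)^{-1}\sum_i\lambda_i/p_i$. By (\ref{eq:drift}), the drift of $\sum_jw_jX_j$ is a constant minus $\sum_jX_j$. The empty state is reachable from every state. By Foster's criterion, this chain is positive recurrent with finite stationary means $m_j$. Summing the drift also shows that the expected total of $\sum_jX_j$ over its first $H$ steps is $O(H)$.

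A stationary step lasts $d=1+\sum_ip_im_i<\infty$ slots on average, so the slot-by-slot chain is positive recurrent as well. Equation (\ref{eq:drift}) gives $p_j(m_j+1)=\lambda_jd$. Summing over $j$ yields $d=(1-p)/(1-\rho)$, and then
\[
m\triangleq\sum_jm_j=\frac{(n-\rho)d}{p_0}-n.
\]

Let $A_t$ count the arrivals in slot $t$, and let $F_t$ indicate that the slot is wasted. Since $N_t=N_{t-1}+A_t-1+F_t$,
\begin{equation}\label{eq:square}
\begin{split}
E[N_t^2-N_{t-1}^2]={}&-2(1-\rho)E[N_{t-1}]+2E[F_tN_{t-1}]\\
&+E[(A_t-1)^2]+E[F_t(2A_t-1)].
\end{split}
\end{equation}
Only free slots are wasted, so $\sum_{t\le H}E[F_tN_{t-1}]=O(H)$. Summing (\ref{eq:square}) now shows that $\W<\infty$. The stationary mean backlog is therefore finite and equals $\rho\W$.

In stationarity, $N_t^2-N_{t-1}^2$ is an integrable difference of identically distributed variables, so its mean is zero. A slot is free with probability $1/d$, and a free slot is wasted exactly when $A_t\ne1$. Thus
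\begin{align*}
E[F_tN_{t-1}]&=(1-\rho)m,\\
E[F_t(2A_t-1)]&=(1-\rho)\Big(\frac{2(\rho-p)}{1-p}-1\Big),\\
E[(A_t-1)^2]&=1-\rho+\rho^2-\textstyle\sum_i\lambda_i^2.
\end{align*}
Substitution into (\ref{eq:square}) gives (\ref{eq:exact}).

Let $q=1-p-p_0$. From $p+2q\le\rho$ we get $q\le p_0-(1-\rho)\le\rho p_0$, so $(1-p)/p_0\le1+\rho$. Also $(\rho-p)/(1-p)\le\rho$. The right side of (\ref{eq:exact}) is then at most $(2\rho n-\frac32\rho^2)/(1-\rho)$. Finally, for equal rates, $p_0\to e^{-\rho}$ and $p\to\rho e^{-\rho}$, which gives (\ref{eq:clocklimit}).
\end{IEEEproof}

As $\rho\to1$, (\ref{eq:clocklimit}) behaves as $(e-1)/(1-\rho)$. This is the value that the formula of \cite{huang} gives for the best choice of $r$.

\section{Lower Bound on the Delay}
Consider the window of slots $t+1,\dots,t+T$. Let $I(t,T)$ be the number of distinct nodes that succeed in it, and let $F(t,T)$ be its number of wasted slots. Define
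\[
a_T(H)=\frac1{HT}\sum_{t=0}^{H-1}E[I(t,T)],\qquad a_T=\liminf_{H\to\infty}a_T(H).
\]

\subsection{From Distinct Winners to Waiting Time}
The first lemma places no restriction on memory.

\begin{lemma}\label{le:runs}
For every protocol and every $T\ge1$,
\begin{equation}\label{eq:runs}
\W/n\ge\Phi(\rho,a_T+T/n).
\end{equation}
Moreover, if $\W<\infty$, then
\begin{equation}\label{eq:waste}
\limsup_{H\to\infty}\frac1{HT}\sum_{t=0}^{H-1}E[F(t,T)]\le1-\rho.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Call a success an \emph{opening} if its node has received a packet since its previous success, or since time 0 if there was none. Within a window, each opening of a node after its first requires an arrival that follows a success of that node in the same window. The expected number of such arrivals is at most $T^2/n$. Each slot in $[T,H]$ lies in $T$ of the windows with $0\le t<H$. Hence the number $R_H$ of openings up to slot $H$ satisfies
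\[
E[R_H]\le T+H\big(a_T(H)+T/n\big).
\]

Divide the arrivals at each node up to slot $H$ into maximal runs that are not interrupted by a success of that node. There are at most $R_H+n$ runs. The $j$-th packet of a run finds at least $j-1$ packets in its buffer. For every integer $k\ge0$, the packets of a run of length $b$ therefore find a total of at least
\begin{equation}\label{eq:binom}
\binom b2\ge kb-\binom{k+1}{2},
\end{equation}
where the difference of the two sides is $(b-k)(b-k-1)/2$. By A1, the expected total found by all arrivals is $(\rho/n)\sum_{t<H}E[N_t]$. Thus
\[
\frac\rho n\sum_{t=0}^{H-1}E[N_t]\ge k\rho H-\binom{k+1}2\big(E[R_H]+n\big).
\]
Divide by $\rho^2H$ and let $H\to\infty$ along a sequence that attains $a_T$. This proves (\ref{eq:runs}).

The backlog falls by at most one per slot, and $E[N_H]\le H$. Hence $\sum_{t\le2H}E[N_t]\ge E[N_H]^2/2$. If $\W<\infty$, it follows that $E[N_H]=O(\sqrt H)$. The first $H$ slots then contain at least $\rho H-o(H)$ successes on average, which proves (\ref{eq:waste}).
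\end{IEEEproof}

\subsection{From a Protocol to a Search}
Take a supporting line of $\Gamma$ at $1-\rho$. It gives constants $\theta,c_0\ge0$ with $c_0+\theta(1-\rho)=\Gamma(1-\rho)$ such that every search satisfies
\begin{equation}\label{eq:line}
E[I-\theta F]\le c_0T.
\end{equation}
A protocol almost obeys the same bound whenever each control state is held by either few nodes or very many.

\begin{lemma}\label{le:poisson}
Given $s$, $T$, and $K$, there is $K'>K$ with the following property. Let $n\ge K'$, and take any $s$-state protocol. Condition on a history up to the end of slot $t$ at which each control state is held by at most $K$ or at least $K'$ nodes. Then
\begin{equation}\label{eq:window}
E[I(t,T)-\theta F(t,T)]\le c_0T+sK+2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose there are counterexamples with $K'\to\infty$. In each one, fix the future randomness of the AP at a value for which (\ref{eq:window}) still fails. The messages in the window are now functions of the observations in the window.

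Once a node's arrivals and private randomness are fixed, its behavior is described by a \emph{plan}. The plan prescribes silence or a header in each slot, given the earlier observations and the set of earlier slots that this node won. The possible plans form a finite set that depends only on $s$ and $T$. Different nodes have independent plans, and the multiset of plans determines $I(t,T)$ and $F(t,T)$. The \emph{prefix} of a plan is the part that applies before the node's first success in the window.

Call a node \emph{known} if it won slot $t$ or its control state is held by at most $K$ nodes. There are at most $sK+1$ known nodes. Fix their plans so that (\ref{eq:window}) still fails. Pass to a subsequence on which the multiset of these plans is constant, and on which the expected number of other nodes with each plan converges in $[0,\infty]$.

Let $q_{i\alpha}$ be the probability that an unknown node $i$ has prefix $\alpha$. Before its first success, such a node reads its record only if it has an arrival, which has probability at most $T/n$. Thus $|q_{i\alpha}-q_{j\alpha}|\le T/n$ for unknown nodes in the same control state, and
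\begin{equation}\label{eq:diffuse}
\max_iq_{i\alpha}\le\frac{1}{K'-1}\sum_iq_{i\alpha}+\frac Tn.
\end{equation}

If $\sum_iq_{i\alpha}\to\infty$, then at least two nodes have prefix $\alpha$ with probability tending to one. They always transmit together, so none of them succeeds. We may replace them by exactly two stand-ins with this prefix.

For all other prefixes, the right side of (\ref{eq:diffuse}) tends to zero. By the multivariate Poisson limit theorem, the counts of the plans with these prefixes converge to independent Poisson variables. Since $I(t,T)-\theta F(t,T)$ is bounded, we obtain a limiting system in which its mean is at least $c_0T+sK+2$.

A search can simulate this system. Its types are the plans with Poisson counts. The searcher tracks the known nodes, the stand-ins, and the identified users, whose plans it knows. In each slot it proceeds as follows.
\begin{itemize}
\item If no tracked node transmits, it selects the types whose prefixes prescribe a transmission, and adds no filler.
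\item If exactly one tracked node transmits, it selects the same types and adds a filler.
\item If several tracked nodes transmit, it sends a filler alone and records a collision in the simulated system.
\end{itemize}
In every case it can compute the simulated observation, including the header. The search has $F\le F(t,T)$ and $I\ge I(t,T)-sK-1$. Hence $E[I-\theta F]\ge c_0T+1$, which contradicts (\ref{eq:line}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(a)]
We need only consider protocols with $\W<\infty$. Fix $\eta>0$, and let $J=\lceil s/\eta\rceil$ and $K_1=1$. For $j=1,\dots,J$, put $T_j=\lceil(sK_j+2)/\eta\rceil$, and let $K_{j+1}$ be the number that Lemma \ref{le:poisson} provides for $(s,T_j,K_j)$. Take $n\ge K_{J+1}$.

At any time, at most $s$ of the disjoint intervals $(K_j,K_{j+1})$ contain the occupancy of a control state. For these indices we use $I(t,T_j)\le T_j$, and for the others we use (\ref{eq:window}). This gives
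\[
\frac1J\sum_{j=1}^J\frac{E[I(t,T_j)-\theta F(t,T_j)]}{T_j}\le c_0+2\eta.
\]
Averaging over $t$ and applying (\ref{eq:waste}), we find an index $j$ with $a_{T_j}\le\Gamma(1-\rho)+2\eta$. By (\ref{eq:runs}),
\[
\W/n\ge\Phi\big(\rho,\Gamma(1-\rho)+2\eta+T_J/n\big).
\]
The number $T_J$ does not depend on $n$. Let $n\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{Asymptotically Optimal Batch Service}
\subsection{The Protocol}
Fix $0<a<\min\{\rho,\Gamma(1-\rho)\}$. We construct protocols whose delay coefficient approaches $\Phi(\rho,a)$. Letting $a$ increase to its upper limit then proves Theorem \ref{th:main}(b).

Moving an optimal point of $\mathcal R$ slightly toward the origin gives a search with $E[I]/T>a$ and $E[F]/T<1-\rho$. After concatenating enough copies, we may assume that
\begin{equation}\label{eq:slack}
E[I]>a\ell,\qquad T-E[F]>\rho\ell,\qquad\ell\triangleq T+1.
\end{equation}
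A \emph{round} consists of $T$ search slots and one \emph{spare} slot. A \emph{frame} consists of $J$ rounds. We will choose a small $\delta\in(0,a)$ and then a large $J$, with $\delta J\ge\sum_\beta\mu_\beta$.

Let $B=\rho/a$ and $k=\lfloor B\rfloor$. Each node divides its arrivals into batches whose sizes are independent copies of a variable $b\in\{k,k+1\}$ with mean $B$. A counter holds the size of the unfinished batch. At an arrival, it moves from $j$ to 0 with probability $\Pr\{b=j+1\mid b>j\}$, and to $j+1$ otherwise. This finite irreducible chain has stationary law $\pi_j=\Pr\{b>j\}/B$. Equality holds in (\ref{eq:binom}) for both batch sizes, so
\begin{equation}\label{eq:counter}
\sum_jj\pi_j=\frac1BE\binom b2=\rho\,\Phi(\rho,a).
\end{equation}

The protocol has four parts.
\begin{enumerate}[(a)]
\item \emph{Request.} The nodes that complete a batch in frame $f$ form pool $f$. A node enters the pool once, with its first such batch.
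\item \emph{Identification.} In frame $f+1$, the AP runs the search once per round on pool $f$. At the start of a round, let $m$ be $\lceil a\ell J\rceil$ minus the number of members identified so far. If $m\ge\delta J$, each unidentified member takes type $\beta$ with probability $\mu_\beta/m$, and sits out the round with the remaining probability. If $m<\delta J$, all search slots of the round carry only fillers. An identified node reports its type and batch size in its header and receives a temporary index.
\item \emph{Delivery.} In frame $f+2$, the identified members of pool $f$ supply the fillers. A batch of size $b$ is owed $b-1$ successful fillers, and the AP calls by index a member that is still owed one. If there is no such member, the AP simulates the filler: it treats an idle slot as a successful filler and any other outcome as a collision.
\item \emph{Recovery.} In a spare slot, a node transmits if and only if it has just received a packet.
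\end{enumerate}
A node that is called in two roles transmits once. The search is extended arbitrarily to observation sequences that this could make inconsistent. Every register and message has a range that is independent of $n$, so the protocol is population-independent.

\subsection{Missed Batches}
A batch is \emph{missed} unless its node is identified for it in (b) and obtains all its successful fillers in (c). Tag one node. Let $U_f$ count the packets in the missed batches that this node completes in frame $f$, with $U_f=0$ for $f\le0$.

Let $\mathcal H_f$ be the history at the start of frame $f$. Let $\chi_f=1$ if, at that time, the fraction of nodes with some counter value $j$ differs from $\pi_j$ by more than $1/J$. Otherwise let $\chi_f=0$.

\begin{lemma}\label{le:miss}
There is a constant $\kappa$, depending only on $\rho$, $a$, and the search, with the following property. For each $\delta\in(0,a)$ one can choose $J$ so that, for all large $n$ and all $f\ge2$,
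\begin{equation}\label{eq:miss}
E[U_f^2\mid\mathcal H_{f-1}]\le\frac{\kappa J}{n}(\delta+\chi_{f-1}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The variable $U_f$ is at most $(k+1)\ell J$, and it vanishes unless the tagged node has an arrival in frame $f$. That event has probability at most $\ell J/n$. Two or more arrivals at this node in frames $f-1,f,f+1$ contribute $O(n^{-2})$ to (\ref{eq:miss}). With a single arrival, $U_f\le k+1$.

It thus suffices to consider $\chi_{f-1}=0$, to condition on a single arrival that completes a batch in frame $f$, and to show that this batch is missed with probability at most $2\delta/a$. In the estimates below, $n\to\infty$ first and then $J\to\infty$. They hold in probability, uniformly over the history.

With probability tending to one, no node has two arrivals in these three frames, so pools $f-1$, $f$, and $f+1$ are disjoint. The size of each pool is a sum of independent indicators with mean $a\ell J+O(1)$. Its number of packets is a sum of independent bounded variables with mean $\rho\ell J+O(1)$. By Chebyshev's inequality, these quantities are $a\ell J+o(J)$ and $\rho\ell J+o(J)$. Condition on pools with these properties.

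Consider frame $f+1$ or $f+2$. Since the pools are disjoint, both real and simulated fillers give the correct search observations. While $m\ge\delta J$, the number of unidentified members is $(1+o(1))m$. Given the past, the type counts of a round are therefore within $o(1)$ in total variation of independent Poisson counts with means $\mu_\beta$. We can thus couple the rounds with $J$ independent copies of the search so that only $o(J)$ of the rounds with $m\ge\delta J$ disagree.

By the law of large numbers and the first inequality of (\ref{eq:slack}), frame $f+1$ ends with $m<\delta J$. At most $(\delta+o(1))J$ members of pool $f$ then remain unidentified. The search treats all members alike, so the tagged node is among them with probability at most $\delta/(a\ell)+o(1)$.

In frame $f+2$, the search wastes at most $JE[F]+o(J)$ slots and identifies at most $a\ell J+o(J)$ nodes. Every other search slot is a successful filler, real or simulated. There are at least
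\[
\big(T-E[F]-a\ell-o(1)\big)J
\]
such slots, whereas pool $f$ is owed at most $(\rho-a)\ell J+o(J)$. By (\ref{eq:slack}), the former number is larger. Fillers are simulated only when none is owed, so every identified batch obtains all of its fillers.
\end{IEEEproof}

\subsection{Mean Waiting Time}
It remains to show that missed batches do not accumulate over an infinite horizon.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}(b)]
Let $V_f$ indicate that, in some spare slot of frame $f$, only the tagged node has an arrival. This variable is independent of $\mathcal H_f$. For large $n$, its mean $v$ is at least $J\rho(1-\rho)/(2n)$. Define
\[
Z_1=0,\qquad Z_{f+1}=(Z_f-V_f)^++U_{f-2}.
\]
Then $Z_f$ is determined by $\mathcal H_f$.

To compare $Z_f$ with the real queue, create a token at each arrival at the tagged node. Remove a token of a batch at its identification and at each of its successful fillers. At the end of frame $f+2$, move the remaining tokens of the batches completed in frame $f$ to a reserve. At each success in a spare slot, remove one reserve token if there is any.

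A token is removed only at a success, when either a packet leaves or the buffer is empty. Hence the queue never exceeds the number of tokens. During frame $f$, the reserve holds at most $Z_f$ tokens. The other tokens belong to the unfinished batch or to batches completed in frames $f-2,f-1,f$. The latter have mean $O(1/n)$. By (\ref{eq:counter}) and symmetry,
\begin{equation}\label{eq:tokens}
\frac{\rho\W}{n}\le\rho\,\Phi(\rho,a)+\limsup_{H\to\infty}z_H+O(1/n),
\end{equation}
where $z_H=H^{-1}\sum_{f\le H}E[Z_f]$.

The recursion gives
\[
Z_{f+1}^2\le Z_f^2-V_fZ_f+2Z_fU_{f-2}+U_{f-2}^2.
\]
Also $Z_f\le Z_{f-3}+U_{f-5}+U_{f-4}+U_{f-3}$. A product $U_gU_{g'}$ with $g\ne g'$ requires two arrivals at the tagged node, so its mean is $O(n^{-2})$. Using $U_f\le U_f^2$ and Lemma \ref{le:miss}, we obtain for $f\ge4$
\begin{equation}\label{eq:lyap}
\begin{split}
vE[Z_f]\le{}&E[Z_f^2]-E[Z_{f+1}^2]+O(n^{-2})\\
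&+\frac{\kappa J}{n}E\big[(2Z_{f-3}+1)(\delta+\chi_{f-3})\big].
\end{split}
\end{equation}

We next bound the terms that contain $\chi$. The counters evolve independently of each other and of the channel. Let $P$ be the transition matrix of a counter at an arrival. Over $h=Rn$ frames, with $R$ a fixed integer, its transition matrix tends to $\exp\{R\ell J\rho(P-\mathrm{Id})\}$ as $n\to\infty$. Choose $R$ so that every row of this limit is entrywise within $1/(3J)$ of $\pi$. Chebyshev's inequality then gives
\[
E[\chi_g\mid\mathcal H_{g-h}]\le\eta_n\quad(g>h),\qquad\eta_n\to0.
\]
Furthermore, $Z_g\le Z_{g-h}+(k+1)Y$, where $Y$ counts the arrivals at the tagged node in the $h+2$ frames before frame $g$. Since $E[Y^2]$ is bounded in $n$, the Cauchy--Schwarz inequality gives
\[
E[Z_g\chi_g]\le\eta_nE[Z_{g-h}]+O(\sqrt{\eta_n}).
\]

Sum (\ref{eq:lyap}) over $f\le H$. The first $h+3$ frames contribute a constant that does not depend on $H$. For every sufficiently large fixed $n$, we obtain
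\[
\tfrac12\rho(1-\rho)z_H\le2\kappa\delta(2z_H+1)+O(1/H).
\]
If $\delta\le\rho(1-\rho)/(16\kappa)$, then
\[
\limsup_{H\to\infty}z_H\le\frac{8\kappa\delta}{\rho(1-\rho)}.
\]
Since $\kappa$ does not depend on $\delta$, the theorem follows from (\ref{eq:tokens}).
\end{IEEEproof}

\section{Delay Performance}
\subsection{Protocols with $o(n)$ States}
The next bound is explicit and allows the memory to grow. In this subsection, nodes may read and rewrite their records in every slot, provided that they use a common rule. Let $D_t$ be the number of distinct pairs of a control state and a record at the end of slot $t$, and put $\overline D=\limsup_HH^{-1}\sum_{t<H}E[D_t]$.

\begin{lemma}\label{le:genie}
With $L=10^5$, every protocol satisfies
\[
E[I(t,T)]\le2.1E[F(t,T)]+L(E[D_t]+1).
\]
Moreover, $\Gamma(\epsilon)\le2.1\epsilon$ for all $\epsilon\in[0,1]$.
\end{lemma}
\begin{IEEEproof}
We adapt the genie of \cite{molle}. Condition on the history up to slot $t$ and on the randomness of the AP. Group the nodes by control state and record, with the winner of slot $t$ in its own group. Plans, as defined in Lemma \ref{le:poisson}, are independent, and they are identically distributed within a group. Give the groups disjoint intervals of the line, and represent each plan as a function of a uniform mark in the interval of its group.

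A genie discloses nodes, together with their marks, in two ways. Before each slot, it discloses the rest of every group that has fewer than $L$ undisclosed nodes. This accounts for at most $L(D_t+1)$ nodes in total. It then sweeps, from left to right, the set of marks with which an undisclosed node would transmit in this slot. It stops when it has found two undisclosed nodes or exhausted the set, and it discloses the nodes found.

The disclosed information determines every observation, and every winner is disclosed. Given this information, the undisclosed marks remain independent and uniform on the unswept parts of their intervals.

Let $X$ be the number of undisclosed transmitters just before a sweep, so that the sweep discloses $\min\{X,2\}$ nodes. It suffices to show that the conditional mean of this number is at most 2.1 times the conditional probability of a wasted slot. If a disclosed node transmits, this is clear, because $X\ge1$ causes a collision. Otherwise the claim reads
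\begin{equation}\label{eq:genie}
1.1\Pr\{X=1\}-2\Pr\{X=0\}\le0.1.
\end{equation}

Let $x=E[X]$. The variable $X$ is a sum of independent indicators, each with mean at most $x/L$. If $x\ge16$, Chebyshev's inequality gives $\Pr\{X=1\}\le x/(x-1)^2<0.08$, and (\ref{eq:genie}) holds. Now let $x<16$. By Le Cam's inequality \cite{lecam}, the total variation distance between $X$ and a Poisson variable of mean $x$ is at most the sum of the squared means of the indicators. This sum is at most $x^2/L<0.003$. For the Poisson variable, the left side of (\ref{eq:genie}) is $(1.1x-2)e^{-x}\le1.1e^{-31/11}<0.07$. So (\ref{eq:genie}) holds again.

For a search, represent the types by disjoint intervals of a unit-rate Poisson process, treat the filler as disclosed, and use only the sweeps. Then $X$ is exactly Poisson, and $E[I]\le2.1E[F]$.
\end{IEEEproof}

\begin{theorem}\label{th:memory}
Fix $\rho\in(0,1)$ and equal rates. Suppose that $\overline D=o(n)$, or that the record is the queue length alone and $s=o(n)$. Then
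\[
\liminf_{n\to\infty}\frac{\W}{n}\ge\frac{1}{4.2(1-\rho)}-\frac1{2\rho}.
\]
\end{theorem}
\begin{IEEEproof}
It suffices to consider subsequences with $\W=O(n)$. Under the second hypothesis, a control state that occurs with $d\ge1$ distinct queue lengths accounts for at least $(d-1)^2/2$ packets. By the Cauchy--Schwarz inequality, $D_t\le s+\sqrt{2sN_t}$. Thus $\overline D=o(n)$ in this case too.

Take $T=\lceil(n(\overline D+1))^{1/2}\rceil$. Lemma \ref{le:genie} and (\ref{eq:waste}) give $a_T+T/n\le2.1(1-\rho)+o(1)$. Now apply (\ref{eq:runs}) and (\ref{eq:Phibounds}).
\end{IEEEproof}

In heavy traffic, the three-state protocol of Section III is therefore within a factor $4.2(e-1)<7.3$ of every protocol covered by this theorem.

\subsection{Comparison with TDMA}
TDMA gives each node its own slot in a cycle of $n$ slots. Its mean waiting time is asymptotic to $n/(2(1-\rho))$ \cite{bg}. Identical nodes with bounded memory can do better.

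\begin{theorem}\label{th:shape}
The coefficient $w^*$ of Theorem \ref{th:main} has the following properties.
\begin{enumerate}[(a)]
\item $w^*(\rho)=0$ exactly when $\rho\le C$, and $0.487\le C\le0.678$.
\item $w^*(\rho)<1/(2(1-\rho))$ for every $\rho\in(0,1)$.
\item As $\rho\to1$, $(1-\rho)w^*(\rho)\to1/(2\gamma)$, where $\gamma=\lim_{\epsilon\downarrow0}\Gamma(\epsilon)/\epsilon\in[1,2.1]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Every search has $I+F\le T$, so $\Gamma(1-C)=C$. Hence $\Gamma(1-\rho)\ge\rho$ exactly when $\rho\le C$. Lemma \ref{le:genie} gives $C\le2.1(1-C)$. On an unlimited Poisson backlog, the first-come first-served splitting algorithm has a success rate above 0.487 \cite[Sec.~4.3]{bg}. Its first $T$ slots involve finitely many possible intervals, so they form a search. Thus $C\ge\Gamma(0.513)\ge0.487$.

(b) By (a), we may assume $\rho>C$. Put $\epsilon=1-\rho$. It suffices to find $0<a\le\Gamma(\epsilon)$ with
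\begin{equation}\label{eq:beat}
\epsilon/a\le1+a/\rho.
\end{equation}
Indeed, $y=a/\rho$ then lies in $(0,1)$, and (\ref{eq:Phibounds}) gives
\[
2\epsilon w^*(\rho)\le(1+y)(1-y/2)^2=1-\tfrac34y^2+\tfrac14y^3<1.
\]

If $\epsilon\ge0.08$, concavity allows $a=0.487\epsilon/0.513$. Then $\epsilon/a<1.054$ and $a/\rho>0.075$, so (\ref{eq:beat}) holds.

For smaller $\epsilon$, we let users interrupt a filler. Take two types, each with mean $x/2$, where $0<x\le0.1$. Test both types with a filler. After a collision, test both without a filler. After a second collision, test the first type, and test the second type if the first succeeds. Then start again with fresh users.

Consider one such trial. With no user, there is one successful filler. With one user, $I=F=1$. With two users, $(I,F)$ is $(2,2)$ or $(0,3)$, each with probability $1/2$. With more users, $F=3$. Therefore $xe^{-x}\le E[I]\le x$, and
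\[
E[F-I]\le e^{-x}\Big(\frac{3x^2}4+3\sum_{j\ge3}\frac{x^j}{j!}\Big)\le0.81x^2e^{-x}.
\]
The mean length of a trial is $\tau=e^{-x}+E[I]+E[F]$. By the renewal-reward theorem, the point $(\epsilon,a)=(E[F]/\tau,E[I]/\tau)$ lies in $\mathcal R$. It satisfies
\[
\frac\epsilon a-1\le0.81x<\frac{x}{1+x}\le\frac{E[I]}{e^{-x}+E[I]}=\frac a{1-\epsilon},
\]
which is (\ref{eq:beat}). This $\epsilon$ is continuous in $x$ and tends to zero with $x$. At $x=0.1$ we have $E[F]\ge0.095$ and $e^{-x}+E[I]\le1.005$, so $\epsilon>0.08$. All remaining loads are thus covered.

(c) The limit $\gamma$ exists because $\Gamma$ is concave and $\Gamma(0)=0$. Lemma \ref{le:genie} gives $\gamma\le2.1$, and the trials above give $\gamma\ge1$ as $x\to0$. The claim follows from (\ref{eq:Phibounds}).
\end{IEEEproof}

The optimal heavy-traffic constant is thus at least 3.4 times smaller than the constant $e-1$ given by the formula of \cite{huang}.

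\subsection{Protocols with a Linear Number of States}
The condition $s=o(n)$ in Theorem \ref{th:memory} cannot be relaxed to $s=O(n)$. Classical cyclic polling, combined with the reservation bit, shows this.

\begin{proposition}\label{pr:poll}
For equal rates, there are $6n$-state protocols, with preassigned addresses and the queue length as the record, such that
\[
\limsup_{n\to\infty}\frac{\W}{n}\le\frac1\rho\Big(1+2\ln\frac1{1-\rho}\Big).
\]
\end{proposition}
\begin{IEEEproof}
The control state holds the address, a sending flag, and the queue length truncated at 2. The AP visits the nodes cyclically and moves on when a header shows that the last packet has been sent. A slot is wasted only when the visited node is empty.

Suppose that slot $t$ is wasted at node $i$. Since the end of its previous visit, or since time 0, node $i$ has had no arrival, and every other node has been empty at some moment. All $N_{t-1}$ packets therefore arrived during that period. For different visits to $i$, these periods are disjoint.

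Let $G$ count the packets that reach other nodes within one gap between arrivals at $i$. The wasted visits to $i$ in this gap with $N_{t-1}>yn$ contribute at most $G\mathbf 1\{G>yn\}$ to $\sum_tF_tN_{t-1}$. Gaps begin at a total rate of $\rho$. Summing (\ref{eq:square}), which holds for any protocol without dummies, first shows that $\W<\infty$. Together with (\ref{eq:waste}), it then gives
\[
(1-\rho)\rho\W\le(1-\rho)yn+\rho E[G\mathbf 1\{G>yn\}]+O(1).
\]
The gaps are geometric, so $G/n$ converges in law to a unit exponential variable, and its mean converges to one. Hence $E[G\mathbf 1\{G>yn\}]/n\to(1+y)e^{-y}$. Take $y=\ln(1/(1-\rho))$.
\end{IEEEproof}

\section{Conclusion}
For large populations of finite-state nodes with equal Bernoulli rates, we have reduced the optimal mean waiting time to a search problem without queues. Batch service approaches the optimum when the batches have nearly constant size and new requests may interrupt them. Knowledge of the population size brings no first-order gain, because the arrivals themselves can time the requests. The same device gives an Aloha with no parameter, full throughput, and an exact delay formula.

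Two questions remain. First, we have not evaluated $\Gamma$. Doing so would determine $C$, and even the statement $\gamma=1$ would imply $C\le1/2$, since $\gamma\ge C/(1-C)$. Second, the exact lower bound is proved for a bounded number of states. We do not know whether it extends to $o(n)$ states, where our heavy-traffic bounds differ by a factor of at most 2.1.

\end{document}
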